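\documentclass[a4paper,11pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide,dsfont}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\id}{\mathds{1}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tg}{\bar{\boldsymbol\rho}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\al}{\mathsf{A}}

\title{\LARGE\bf On decentralized exponential stabilization of continuously measured quantum systems}
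\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study a finite-dimensional quantum system whose diffusive measurement channels and bounded control inputs are divided among several stations. The stations share a clock but cannot communicate, and each one sees only its own records. Assuming that every record comes from homodyne detection of a Hermitian operator or from heterodyne detection, we give a necessary and sufficient condition for exponential stabilization of a pure equilibrium. The condition is the absence of \emph{fixed subspaces}, a quantum counterpart of the fixed modes of decentralized linear control. If a fixed subspace exists, then from a full-rank initial state no strategy achieves even a decay $t^{-\alpha}$ of the Bures distance with $\alpha>1$. Otherwise, exponential convergence holds from every initial state, almost surely and in mean square, under a feedback law in which each station runs a variance test and keeps one counter. No quantum filter is used. For Hermitian couplings, the condition can be tested with polynomially many operations in the size of the system matrices and the number of stations. Finally, we apply it to Bell states, stabilizer states and unique frustration-free ground states.
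\end{abstract}

\section{Introduction}
Continuous measurement combined with Hamiltonian feedback is a standard way of preparing an entangled state deterministically. Its mathematical description rests on stochastic master equations and goes back to Belavkin~\cite{belavkin}. A multipartite target is usually monitored through several channels, each of which reveals only part of the error.

Bell states were stabilized asymptotically by a switching law in~\cite{mvh}, and by a continuous law, for perfect detection and almost all pure initial states, in~\cite{yamamoto}. Liang, Amini and Mason~\cite{lam} obtained exponential convergence when the two parities $\sigma_z\otimes\sigma_z$ and $\sigma_x\otimes\sigma_x$ are measured, and asymptotic convergence when only the first one is. They treated GHZ states in~\cite{lamghz}. Further sufficient conditions for feedback stabilization appear in~\cite{tna,csr}, and the subject is surveyed in~\cite{review}. In these works a single controller receives all the records and feeds them into a full or reduced filter. A filter-free law for one channel is proposed and tested numerically in~\cite{ft}. Exact criteria are known for time-invariant dynamics~\cite{tv,bpt}. These cover the direct feedback of measurement currents~\cite{wiseman}, which can be wired locally but uses white-noise inputs.

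The two-channel model of~\cite{lam} raises a question that does not arise with a single record. Suppose that one party reads $\sigma_z\otimes\sigma_z$ and acts on the first qubit, while another reads $\sigma_x\otimes\sigma_x$ and acts on the second. Neither can compute the conditional state. A party may even see an error that only the other one can correct. Can they stabilize a Bell state without communicating? More generally, which distributions of sensors and actuators among separate controllers allow stabilization? The question matters for large registers, where a central filter has a size exponential in the number of qubits.

For classical linear systems, the corresponding question was answered by Wang and Davison~\cite{wd} in terms of fixed modes, which Anderson and Clements~\cite{ac} characterized by a condition on subsets of stations. Time-varying controllers can do more than time-invariant ones, since they can signal through the plant~\cite{khy,am,ga}. We know of no such criterion for measurement-based quantum feedback. In that setting every record contains noise of fixed intensity, so no station is ever sure that a signal was sent. Moreover, sending a signal drives the system away from the target.

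In this paper we obtain such a criterion. The system is finite-dimensional, the inputs are bounded, the stations share a clock, and the target is a pure equilibrium of the uncontrolled system. The channels that are read are Hermitian or heterodyne, with any positive efficiencies. They may be degenerate and need not commute. Roughly speaking, a nonzero subspace orthogonal to the target is called \emph{fixed} if some set of stations cannot move the state out of it, while the remaining stations cannot tell it from the target. Our main result, Theorem~\ref{thm:main}, is the following alternative.
\begin{itemize}
\item If there is a fixed subspace, then from a full-rank initial state no decentralized strategy makes the Bures distance to the target $O(t^{-\alpha})$ with $\alpha>1$, almost surely or in mean square. The strategy may use unlimited memory and shared randomness.
\item If there is none, then a deterministic, filter-free, decentralized feedback law gives exponential convergence from every initial state, almost surely and in mean square.
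\end{itemize}
Under the same assumptions, we deduce exactly which communication graphs make exponential stabilization possible. We also show that the one-channel system of~\cite{lam} can be stabilized exponentially, with one of its two inputs in open loop.

Our feedback law builds on two known ideas. The system is excited when it appears to be far from the target, as in~\cite{mvh,tna} and, with random inputs, in~\cite{csr}. Evidence is accumulated in a counter, as in sequential change detection~\cite{page}. The main difficulty is that a station can become very confident while the state is wrong, and then ignore the others for a long time. We overcome it by letting confidence grow slowly and by using a Lyapunov function of the state and of all the counters together.

Section~\ref{sec:sys} describes the model and defines fixed subspaces, and Section~\ref{sec:pre} collects the stochastic tools. Section~\ref{sec:nec} proves the impossibility result. Section~\ref{sec:suf} constructs the feedback law and gives the criterion and its consequences. Section~\ref{sec:app} treats two-qubit and multi-qubit systems.

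\textit{Notations:} We write $\id$ for the identity matrix, $M^*$ for the adjoint of $M$, and $\ind_E$ for the indicator of an event $E$. Projectors are orthogonal, and $P^\perp:=\id-P$. The canonical basis of $\mathbb R^p$ is $e_1,\dots,e_p$, and $\sigma_x,\sigma_y,\sigma_z$ are the Pauli matrices. The letter $C$ denotes a finite constant that may change from line to line.

\section{System description}\label{sec:sys}
Consider a system on $\mathbb C^N$ with $m$ channels and $p$ inputs. Its state $\rho_t$, conditioned on all the records $Y_1,\dots,Y_m$, belongs to $\mathcal S:=\{\rho\in\mathbb C^{N\times N}|\,\rho\ge0,\ \Tr(\rho)=1\}$ and satisfies
\begin{equation}\label{eq:sme}
\begin{split}
d\rho_t&=\cL_{u_t}(\rho_t)dt+\sum_{k=1}^m\sqrt{\eta_k}\,G_k(\rho_t)dW_k(t),\\
dY_k(t)&=\sqrt{\eta_k}\,\Tr(\cK_k(\rho_t))dt+dW_k(t).
\end{split}
\end{equation}
Here the $W_k$ are independent Wiener processes, $\eta_k\in[0,1]$ are the efficiencies, and
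\begin{align*}
H(u)&:=H_0+\textstyle\sum_{j=1}^pu_jH_j,& A(u)&:=-iH(u)-\tfrac12\textstyle\sum_{k}L_k^*L_k,\\
\cL_u(\rho)&:=A(u)\rho+\rho A(u)^*+\textstyle\sum_kL_k\rho L_k^*,& \cK_k(\rho)&:=L_k\rho+\rho L_k^*,\\
G_k(\rho)&:=\cK_k(\rho)-\Tr(\cK_k(\rho))\rho.
\end{align*}
The matrices $H_j$ are Hermitian. The inputs satisfy $|u_j|\le\bar u$ for a given $\bar u\in(0,\infty)$.

There are $n$ stations. Station $a$ reads the channels in $O_a\subseteq\{1,\dots,m\}$ and drives the inputs in $I_a$, where $I_1,\dots,I_n$ partition $\{1,\dots,p\}$. Any of these sets may be empty, and the $O_a$ may overlap. The target is $\tg=\xi\xi^*$, where $\xi$ is a unit vector. We use the following assumptions.
\begin{itemize}
\item[\textbf{(A1)}] $L_k\xi=0$ for all $k$, and $H_0\xi\in\mathbb C\xi$.
\item[\textbf{(A2)}] For each $a$, we have $\eta_k>0$ on $O_a$, and $O_a$ is a disjoint union of single channels with $L_k=L_k^*$ and of heterodyne pairs $\{k,k'\}$ with $L_{k'}=iL_k$ and $\eta_{k'}=\eta_k$.
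\end{itemize}
Assumption (A1) is a normalized way of saying that $\tg$ is an equilibrium for $u=0$. Indeed, $\cL_0(\tg)=0$ forces $L_k\xi=\lambda_k\xi$. One then subtracts $\lambda_k\id$ from $L_k$, adds $\frac i2\sum_k(\bar\lambda_kL_k-\lambda_kL_k^*)$ to $H_0$, and removes a known constant drift from $Y_k$. Assumption (A2) places no restriction on the channels that nobody reads. It implies
\begin{equation}\label{eq:B}
B_a:=\sum_{k\in O_a}\eta_k\big(L_k^2+2L_k^*L_k+(L_k^*)^2\big)\ge0,\qquad \ker B_a=\bigcap_{k\in O_a}\ker L_k .
\end{equation}

The inputs that leave the target at rest form the linear space
\[
\cN:=\{u\in\mathbb R^p|\,H(u)\xi\in\mathbb C\xi\}.
\]
Such an input may involve several stations whose actions on $\xi$ cancel, as in the one-channel design of~\cite{lam}. For a set of stations $S\subseteq\{1,\dots,n\}$, possibly empty, we put
\[
\cN_S:=\cN+\mathrm{span}\{e_j|\,j\in I_a,\ a\in S\},\qquad O(S^c):=\textstyle\bigcup_{a\notin S}O_a .
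\]

\begin{definition}\label{def:fixed}
A nonzero subspace $\cV\subseteq\mathbb C^N$ is \emph{fixed for $S$} if
\begin{enumerate}
\item[(F1)] $\cV$ is orthogonal to $\xi$;
\item[(F2)] $\cV$ is invariant under every $L_k$ and under $A(u)$ for every $u\in\cN_S$;
\item[(F3)] $L_k\cV=\{0\}$ for every $k\in O(S^c)$.
\end{enumerate}
The system \emph{has a fixed subspace} if this occurs for at least one set $S$.
\end{definition}

\section{Preliminary stochastic tools}\label{sec:pre}
\paragraph{Strategies and the linear equation}
To allow arbitrary dependence on past records, we construct the closed loop by a change of measure. On the canonical space, let $\QQ$ be a probability under which $Y$ is a standard Wiener process, independent of a \emph{seed} $\chi$ with values in a Polish space. Let $\mathcal F_t$ be generated by $\chi$ and by $Y$ up to time $t$.

\begin{definition}
A \emph{decentralized strategy} is a process $u_t\in[-\bar u,\bar u]^p$ such that, for $j\in I_a$, the component $u_j$ is progressively measurable for the filtration generated by $\chi$ and $(Y_k)_{k\in O_a}$. It is \emph{deterministic} if $\chi$ is constant.
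\end{definition}

Given a strategy, let $\Gamma_{s,t}$ be the flow of the linear equation
\begin{equation}\label{eq:lin}
d\tilde\rho_t=\cL_{u_t}(\tilde\rho_t)dt+\sum_k\sqrt{\eta_k}\,\cK_k(\tilde\rho_t)dY_k(t),
\end{equation}
and let $\tilde\rho_t:=\Gamma_{0,t}(\rho_0)$. We recall some standard facts, see e.g.~\cite{bg}. The flow has moments of all orders, and $t\mapsto\Tr(\Gamma_{s,t}(\rho))$ is a $\QQ$-martingale. The map $\Gamma_{s,t}$ is completely positive and preserves positive definiteness. Indeed, expanding it in the terms $(1-\eta_k)L_k\rho L_k^*$ gives a series of completely positive maps, the first of which is the conjugation by the invertible solution of a linear matrix equation. The densities $\Tr(\tilde\rho_t)$ on $\mathcal F_t$ define the physical probability $\PP$. Under $\PP$, the process $\rho_t=\tilde\rho_t/\Tr(\tilde\rho_t)$ solves~\eqref{eq:sme} and the seed keeps its law. For every bounded $\mathcal F_t$-measurable matrix $M\ge0$,
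\begin{equation}\label{eq:pos}
\E[\Tr(M\rho_t)]=\EQ[\Tr(M\,\Gamma_{0,t}(\rho_0))],
\end{equation}
so this expectation is a positive linear functional of $\rho_0$.

\paragraph{Stochastic stability}
Set $X(\rho):=\Tr(\rho\tg)$ and $X_t:=X(\rho_t)$. The Bures distance to the target is $d_B(\rho,\tg)=(2-2\sqrt{X(\rho)})^{1/2}$. It satisfies
\[
1-X(\rho)\le d_B^2(\rho,\tg)\le2(1-X(\rho)),\qquad \|\rho-\tg\|_1\le2\,d_B(\rho,\tg).
\]

\begin{definition}\label{def:stab}
A strategy is said to
\begin{enumerate}
\item \emph{stabilize $\tg$ exponentially} if there are $C,\lambda>0$ such that, for every $\rho_0\in\mathcal S$,
\[
\E[d_B^2(\rho_t,\tg)]\le Ce^{-2\lambda t}\ \text{ for all }t\ge0,\qquad \limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\tg)\le-\lambda\quad a.s.;
\]
\item \emph{converge with order $\alpha$ from $\rho_0$} if either $d_B(\rho_t,\tg)=O(t^{-\alpha})$ a.s., with a random constant, or $\E[d_B^2(\rho_t,\tg)]=O(t^{-2\alpha})$.
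\end{enumerate}
\end{definition}

In the first notion the stations do not know $\rho_0$, and the bound contains no factor $d_B(\rho_0,\tg)$. Local stability is discussed in Remark~\ref{rem:local}.

\paragraph{Invariant subspaces}
The following computation is classical, see e.g.~\cite{tv}.

\begin{lemma}\label{lem:inv}
Let $P$ be the projector onto a subspace invariant under $A(u)$ and every $L_k$. Then
\[
\cL_u^*(P)=R_P:=\textstyle\sum_kP^\perp L_k^*PL_kP^\perp\ge0 .
\]
In particular, under (A1), $X_t$ is a submartingale as long as $u_t\in\cN$.
\end{lemma}
\begin{proof}
Invariance means $P^\perp L_k=P^\perp L_kP^\perp$ and $P^\perp A(u)=P^\perp A(u)P^\perp$. Hence
\[
\cL_u^*(P^\perp)=P^\perp\big(A(u)+A(u)^*+\textstyle\sum_kL_k^*P^\perp L_k\big)P^\perp=-R_P,
\]
while $\cL_u^*(\id)=0$. The last assertion is the case $P=\tg$.
\end{proof}

\section{Systems with a fixed subspace}\label{sec:nec}
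In this section we only assume (A1). We fix a subspace $\cV$ which is fixed for $S$, its projector $P$, and a decentralized strategy.

The stations outside $S$ may well be able to move the state out of $\cV$. However, the inputs that do so also disturb the target. They must therefore die out on records that look like those of the target, and $\cV$ produces such records. Since inputs may oscillate rapidly, they only die out after averaging.

Let $\pi$ be the orthogonal projection of $\mathbb R^p$ onto $\cN_S^\perp$, and define
\[
v_t:=\pi u_t,\qquad w_t:=\int_0^te^{s-t}v_s\,ds,\qquad\text{so that}\quad\dot w_t=v_t-w_t .
\]
Let $\mathcal G_t$ be generated by $\chi$ and by $(Y_k)_{k\in O(S^c)}$ up to time $t$. Since $\pi$ annihilates the inputs of the stations in $S$, the processes $v$ and $w$ are adapted to $(\mathcal G_t)$.

\begin{lemma}\label{lem:quiet}
If the strategy converges with order $\alpha>1$ from some $\rho_0$, then
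\[
\QQ\Big(\int_0^\infty|w_t|dt<\infty\Big)>0.
\]
\end{lemma}
\begin{proof}
Write $d_t:=d_B(\rho_t,\tg)$. There is a stopping time $\vartheta$ such that
\begin{equation}\label{eq:theta}
\PP(\vartheta=\infty)>0,\qquad \E[d_t^2\ind_{t<\vartheta}]\le C(1+t)^{-2\alpha}.
\end{equation}
In the mean-square case we take $\vartheta=\infty$. In the almost sure case we take the first time at which $d_t>K(1+t)^{-\alpha}$, with $K$ large.

The map $u\mapsto\tg^\perp H(u)\xi$ is real-linear with kernel $\cN\subseteq\ker\pi$. Hence $\pi u=\Upsilon(\tg^\perp H(u)\xi)$ for some real-linear map $\Upsilon$. Put $\zeta_t:=\Upsilon(i\tg^\perp\rho_t\xi)$. By (A1), we have $\cL_u(\tg)=-i[H(u),\tg]$ and $G_k(\tg)=0$. Therefore
\[
d\zeta_t=(v_t+b_t)dt+g_t\,dW(t),\qquad|\zeta_t|+|b_t|+|g_t|\le Cd_t .
\]
Integration by parts gives
\[
w_t=\zeta_t-e^{-t}\zeta_0-\int_0^te^{s-t}\big((\zeta_s+b_s)ds+g_s\,dW(s)\big).
\]
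On $\{\vartheta=\infty\}$, the right-hand side is unchanged if we multiply $\zeta_t$ by $\ind_{t<\vartheta}$ and the integrands by $\ind_{s<\vartheta}$. By~\eqref{eq:theta} and the It\^o isometry, the modified expression has $L^2(\PP)$ norm at most $C(1+t)^{-\alpha}$, which is integrable. Thus $\int_0^\infty|w_t|dt<\infty$ holds $\PP$-a.s. on $\{\vartheta=\infty\}$.

It remains to pass from $\PP$ to $\QQ$. With $\ell_k(t):=\sqrt{\eta_k}\,\Tr(\cK_k(\rho_t))$, we have
\[
\log\Tr(\tilde\rho_t)=\int_0^t\ell(s)\cdot dW(s)+\frac12\int_0^t|\ell(s)|^2ds,\qquad|\ell(t)|\le Cd_t .
\]
By~\eqref{eq:theta}, this process is $\PP$-a.s. bounded on $\{\vartheta=\infty\}$. So for some $K'$, the intersection of the decreasing events
\[
E_t:=\Big\{\int_0^t|w_s|ds\le K',\ \sup_{s\le t}\Tr(\tilde\rho_s)\le K'\Big\}\in\mathcal F_t
\]
has positive $\PP$-probability. Since $\PP(E_t)\le K'\QQ(E_t)$, it has positive $\QQ$-probability as well.
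\end{proof}

\begin{lemma}\label{lem:trap}
If $\QQ\big(\int_0^\infty|w_t|dt<\infty\big)>0$ and $\rho_0>0$, then $\liminf_{t\to\infty}\E[\Tr(P\rho_t)]>0$.
\end{lemma}
\begin{proof}
Denote the probability in the statement by $4q$, and let $\varepsilon\in(0,1)$. In this proof $C$ depends only on the system, $\bar u$ and $P$. The process $w$ is Lipschitz, so it tends to zero whenever it is integrable. We can thus choose a deterministic $T$ such that
\[
\tau_1:=\inf\Big\{t\ge T\,\Big|\ |w_t|+\int_T^t|w_s|ds\ge\varepsilon\Big\}\quad\text{satisfies}\quad\QQ(\tau_1=\infty)\ge3q .
\]
For $t\ge T$, set $\Lambda_t:=\Gamma_{T,t}(P/\Tr(P))$.

\emph{Step 1: a corrected population.} Let $D(v):=i\sum_jv_j[H_j,P]$. Since $u_t-v_t\in\cN_S$, Lemma~\ref{lem:inv} and (F2) give $\cL_{u_t}^*(P)=R_P+D(v_t)$. Using $\dot w=v-w$, we find that the drift of $\Tr((P-D(w_t))\Lambda_t)$ under $\QQ$ is
\begin{equation}\label{eq:drift}
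\Tr(R_P\Lambda_t)+\Tr\big(\big(D(w_t)-\cL_{u_t}^*(D(w_t))\big)\Lambda_t\big).
\end{equation}
The second term is bounded in modulus by $C|w_t|\Tr(\Lambda_t)$, whatever the stations in $S$ do.

\emph{Step 2: conditioning on the records read outside $S$.} Set
\[
\hat\Lambda_t:=\EQ[\Lambda_t|\mathcal G_t],\qquad\Theta_t:=\Tr(\hat\Lambda_t),\qquad Z_t:=\Tr\big((P-D(w_t))\hat\Lambda_t\big).
\]
The $Y_k$ are independent under $\QQ$. Conditioning therefore removes the stochastic integrals with $k\notin O(S^c)$, and passes inside all the other integrals, see e.g.~\cite[Chapter 3]{bc}. It follows that $\hat\Lambda$ has a continuous version and that $\Theta$ is a nonnegative martingale with $\Theta_T=1$. Also $Z_T=1$, because $\Tr(D(w_T)P)=0$. By~\eqref{eq:drift},
\begin{equation}\label{eq:Z}
Z_t=1+\int_T^t(f_s+r_s)ds+M_t,\qquad f_s:=\Tr(R_P\hat\Lambda_s)\ge0,\quad|r_s|\le C|w_s|\Theta_s,
\end{equation}
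where
\[
M_t:=\sum_{k\in O(S^c)}\sqrt{\eta_k}\int_T^t\Tr\big((P-D(w_s))\cK_k(\hat\Lambda_s)\big)dY_k(s).
\]
For $k\in O(S^c)$, condition (F3) gives $PL_k=PL_kP^\perp$. The Cauchy--Schwarz inequality then yields $|\Tr(PL_k\hat\Lambda_s)|^2\le\Theta_sf_s$. Consequently
\begin{equation}\label{eq:qv}
d\langle M\rangle_s\le C\big(\Theta_sf_s+|w_s|^2\Theta_s^2\big)ds .
\end{equation}

\emph{Step 3: the population survives.} Let $\tau:=\tau_1\wedge\inf\{t\ge T|\,\Theta_t\ge1/q\}$. By Doob's maximal inequality, $\QQ(\tau=\infty)\ge2q$. We have
\[
\int_T^\tau|r_s|ds\le C\varepsilon/q,\qquad Z_{t\wedge\tau}\le\Theta_{t\wedge\tau}+C\varepsilon/q .
\]
Taking expectations in~\eqref{eq:Z} gives $\EQ\int_T^\tau f_s\,ds\le C\varepsilon/q$. Then~\eqref{eq:qv} gives $\EQ[M_{t\wedge\tau}^2]\le C\varepsilon/q^2$. Choose $\varepsilon$ small, depending only on $q$ and $C$. By Chebyshev's inequality, for each $t\ge T$ the event $\{\tau=\infty,\ M_t\ge-1/4\}$ has $\QQ$-probability at least $q$. On this event, \eqref{eq:Z} shows that $\Tr(P\hat\Lambda_t)\ge3/4-C\varepsilon/q\ge1/2$. Hence
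\[
\EQ[\Tr(P\Lambda_t)]\ge q/2\qquad\text{for all }t\ge T.
\]

\emph{Step 4: comparison with the true state.} Since $\rho_0>0$, we have $\tilde\rho_T>0$ a.s. Choose $\mu>0$ such that the event $E:=\{\tilde\rho_T\ge\mu\Lambda_T\}\in\mathcal F_T$ has $\QQ(E^c)\le q/4$. On $E$, positivity of the flow gives $\tilde\rho_t\ge\mu\Lambda_t$. Moreover $\EQ[\ind_{E^c}\Tr(\Lambda_t)]=\QQ(E^c)$. By~\eqref{eq:pos},
\[
\E[\Tr(P\rho_t)]\ge\mu\,\EQ[\ind_E\Tr(P\Lambda_t)]\ge\mu q/4\qquad\text{for all }t\ge T.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:nec}
Assume (A1) and suppose that the system has a fixed subspace. Then no decentralized strategy converges with order $\alpha>1$ from any initial state $\rho_0>0$.
\end{theorem}
\begin{proof}
Such a strategy would satisfy $\E[1-X_t]\to0$. By (F1), $\Tr(P\rho_t)\le1-X_t$, which contradicts Lemmas~\ref{lem:quiet} and~\ref{lem:trap}.
\end{proof}

\section{Systems without fixed subspaces}\label{sec:suf}
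We assume (A1) and (A2) throughout this section.

\subsection{The feedback law}\label{sec:law}
The law has four parameters: an integer $J\ge1$, a sampling period $h$ with $1/h\in\mathbb N$, a threshold $\nu>0$, and a probability $\delta$. Time is divided into \emph{rounds} of length $J$, and each round into $J$ \emph{slots} of length one.

Let $\mathcal U$ consist of $0$ and of a basis of $\cN$ contained in $[-\bar u,\bar u]^p$. A \emph{script} is a random piecewise constant function on a slot, with values in the alphabet $\mathcal U\sqcup\{1,\dots,p\}$. Its value is drawn uniformly at the start of the slot, and again at each jump of a Poisson process of rate one. For each round, the seed contains a script for every slot, an integer $J'$ uniform on $\{1,\dots,J\}$, and a bit $\beta$ with $\PP(\beta=1)=\delta$. All these variables are independent. The seed will be frozen at the end of the proof.

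Station $a$ keeps a counter $c_a\in\{0,1,2,\dots\}$, initially zero. During a round, it is \emph{active} if $c_a=0$ and \emph{listening} otherwise. The round proceeds as follows, with time measured from its start.
\begin{enumerate}
\item While the script shows a vector of $\mathcal U$, every station applies its own components of that vector. While it shows an index $j$, the input is $\bar ue_j$ if the station driving $j$ is active and the slot number is at most $J'$. Otherwise the input is zero.
\item Each listening station computes
\[
\Xi_a:=\frac hJ\sum_{l=0}^{J/h-1}\Delta_{a,l},\qquad\Delta_{a,l}:=\frac1{h^2}\sum_{k\in O_a}\Big(\big(Y_k((l+1)h)-Y_k(lh)\big)^2-h\Big).
\]
If $\Xi_a>\nu$, it registers an \emph{alarm} and decreases $c_a$ by one at the end of the round.
\item Every station then adds $\beta$ to its counter.
\end{enumerate}
This is a decentralized strategy. It uses the model only through $\cN$, the centering of the records, and the four parameters.

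\subsection{Exponential stabilization}
In the next three lemmas we suppose that there is no fixed subspace. We denote by $S$ the set of active stations and put $B:=\sum_{a\notin S}B_a$. The first lemma says that the active stations either reach the target or become visible to a listening station.

\begin{lemma}\label{lem:slot}
There is $\kappa_0>0$ with the following property. For every $S$, every slot with number at most $J'$, and every state $\rho_0$ at the start of that slot,
\[
\E\Big[X_1+\int_0^1\Tr(B\rho_t)dt\Big]\ge\kappa_0,
\]
where time is measured from the start of the slot.
\end{lemma}
\begin{proof}
The left-hand side is a positive linear functional of $\rho_0$, and there are finitely many sets $S$. It is therefore enough to show that it does not vanish at a pure state $\psi\psi^*$. Suppose that it does.

The input takes values in $\mathcal U_S:=\mathcal U\cup\{\bar ue_j|\,j\in I_a,\ a\in S\}$. Given the script, the mean state $\rho^u_t$ solves $\dot\rho=\cL_{u_t}(\rho)$, and it is continuous in $t$ and in the switching times. Every finite sequence of symbols, with switching times in any nonempty open set, has positive probability. Hence, for every piecewise constant input with values in $\mathcal U_S$, we have $X(\rho^u_1)=0$ and $\Tr(B\rho^u_t)=0$ on $[0,1]$. Setting the input to zero after time $t$ and using Lemma~\ref{lem:inv}, we also obtain $X(\rho^u_t)=0$.

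Now expand $\rho^u_t$ as a Dyson series in the terms $L_k\rho L_k^*$. Each integrand is continuous and of the form $\phi\phi^*$. It follows that all the vectors
\[
e^{t_rA(u^r)}M_r\cdots e^{t_1A(u^1)}M_1\psi,\qquad u^l\in\mathcal U_S,\quad M_l\in\{\id,L_1,\dots,L_m\},\quad t_l\ge0,\quad\textstyle\sum_lt_l\le1,
\]
lie in $\xi^\perp\cap\ker B$. Differentiating at $t_1=\dots=t_r=0$ shows the same for the image of $\psi$ under any product of the matrices $L_k$ and $A(u)$, $u\in\mathcal U_S$. Let $\cV$ be the span of these images. It contains $\psi$ and satisfies (F1). It satisfies (F3) by~\eqref{eq:B}. It satisfies (F2) because $A$ is affine and the affine hull of $\mathcal U_S$ is $\cN_S$. So $\cV$ is fixed for $S$, a contradiction.
\end{proof}

Let $\al$ be the event that at least one alarm is registered in the round. Let $\epsilon_J$ be its probability when $S=\emptyset$ and the round starts at $\tg$.

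\begin{lemma}\label{lem:round}
There are $\kappa\in(0,1]$, $h$, $\nu$ and $J_0$ such that, for all $J\ge J_0$, all $S$ and every state at the start of the round,
\begin{equation}\label{eq:round}
\E[\ind_{\al^c}(1-X_J)]\le1-\kappa .
\end{equation}
Moreover, $\epsilon_J\to0$ as $J\to\infty$.
\end{lemma}
\begin{proof}
Let $x_l$ and $y_l$ be the expectations of $X_l$ and of $\int_{l-1}^l\Tr(B\rho_t)dt$ given any value $J'\ge l$. They do not depend on that value, and $x_l+y_l\ge\kappa_0$ by Lemma~\ref{lem:slot}. After slot $J'$ the input lies in $\cN$, so $\E[X_J|J'=l]\ge x_l$. With $b_a:=J^{-1}\E\int_0^J\Tr(B_a\rho_t)dt$, we obtain
\begin{equation}\label{eq:avg}
\E[X_J]+\sum_{a\notin S}b_a\ge\frac1J\sum_{l=1}^J\Big(x_l+\frac{J-l+1}J\,y_l\Big)\ge\frac{\kappa_0}2 .
\end{equation}

We next show that $\Xi_a$ estimates $b_a$. The constants below do not depend on $h$, $\nu$, $J$, $S$ or the state. Given the seed, the input is deterministic during the round. Consider a sampling interval, and move the origins of time and of $Y_k$ to its start, where the state is $\rho$. By~\eqref{eq:lin} and It\^o's formula, the matrix $z_t:=\EQ[Y_k(t)\tilde\rho_t]$ satisfies
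\[
\dot z_t=\cL_{u_t}(z_t)+\sqrt{\eta_k}\,\cK_k(\EQ[\tilde\rho_t]),\qquad\frac d{dt}\EQ\big[(Y_k(t)^2-t)\Tr(\tilde\rho_t)\big]=2\sqrt{\eta_k}\,\Tr(\cK_k(z_t)).
\]
Hence $z_t=\sqrt{\eta_k}\,t\,\cK_k(\rho)+O(t^2)$ and $\E[Y_k(h)^2-h]=\eta_kh^2\Tr(\cK_k(\cK_k(\rho)))+O(h^3)$. Summing over $k\in O_a$, we get
\[
\E[\Delta_{a,l}|\mathcal F_{lh}]=\Tr(B_a\rho_{lh})+O(h).
\]
Also $\E[\Delta_{a,l}^2]\le C/h^2$, because $Y_k$ is a Wiener process plus a bounded drift.

Write $\Xi_a=\Xi_a'+\Xi_a''$, where $\Xi_a'$ is the average of the above conditional expectations. The mean state is Lipschitz in time, and $\Xi_a''$ is an average of $J/h$ martingale differences. Thus
\[
|\Xi'_a|\le C,\qquad\E[\Xi'_a]=b_a+O(h),\qquad\E[(\Xi_a'')^2]\le C/(Jh).
\]
For $a\notin S$ we have $\Xi_a'\le\nu+C\ind_\al+|\Xi_a''|$. So, for some constant $C_1$,
\[
b_a\le\nu+C_1\big(\PP(\al)+h+(Jh)^{-1/2}\big).
\]
Take $\nu:=\kappa_0/(8n)$, and then $h$ and $J_0$ such that $C_1(h+(J_0h)^{-1/2})\le\nu$. By~\eqref{eq:avg},
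\[
\E[X_J]+nC_1\PP(\al)\ge\kappa_0/4 .
\]
The left-hand side of~\eqref{eq:round} is at most $1-\max\{\E[X_J],\PP(\al)\}$. This proves~\eqref{eq:round} with $\kappa:=\kappa_0/(4+4nC_1)$.

Finally, if $S=\emptyset$ and the round starts at $\tg$, the state stays there and $Y=W$. Then $\E[\Xi_a^2]\le C/(Jh)$, so $\epsilon_J\le nC/(Jh\nu^2)$.
\end{proof}

From now on we take $\kappa$, $h$ and $\nu$ as in Lemma~\ref{lem:round}, and we fix
\begin{equation}\label{eq:par}
\delta:=\frac\kappa{32n},\qquad J\ge J_0\ \text{ such that }\ \epsilon_J\le\frac{\delta^2}{72}.
\end{equation}
For a vector of counters $c$, write $|c|:=\sum_ac_a$ and $\underline c:=\min_ac_a$. Our Lyapunov function is
\[
V_\theta(\rho,c):=e^{\theta|c|}\Big(1-X(\rho)+2^{-\underline c}X(\rho)\Big).
\]
The exponential factor accounts for the time needed to wake up confident stations. The last term accounts for the risk that false alarms destroy a correct state.

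\begin{lemma}\label{lem:lyap}
If a round starts at $(\rho,c)$ and ends at $(\rho',c')$, then
\[
\E[V_\theta(\rho',c')]\le\Big(1-\frac{\theta\kappa}{16}\Big)V_\theta(\rho,c)\qquad\text{for all }\theta\in(0,\delta].
\]
\end{lemma}
\begin{proof}
Write $X:=X(\rho)$ and $X':=X(\rho')$. By~\eqref{eq:pos}, the quantities
\[
E_1:=\E[\ind_{\al^c}(1-X')],\quad E_2:=\E[\ind_\al(1-X')],\quad E_3:=\E[\ind_{\al^c}X'],\quad E_4:=\E[\ind_\al X']
\]
are positive linear functionals of $\rho$, with sum one on $\mathcal S$. The bit $\beta$ is independent of $(\ind_\al,X')$, and
\[
|c'|\le|c|-\ind_\al+n\beta,\qquad\underline{c}'\ge\max\{\underline c-\ind_\al,0\}+\beta .
\]
Since $n\theta\le1/32$, we have $e^{-\theta}\le1-\theta/2$ and
\[
\E[e^{n\theta\beta}]\le1+2n\theta\delta=1+\theta\kappa/16,\qquad\E[e^{n\theta\beta}2^{-\beta}]\le1-\delta/4 .
\]
Split $e^{-\theta|c|}\E[V_\theta(\rho',c')]=T_1+T_2$, where $T_1$ comes from the term $1-X'$ and $T_2$ from the term $2^{-\underline c'}X'$. Then
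\begin{equation}\label{eq:T1}
T_1\le E_1+\Big(1-\frac\theta2\Big)E_2+\frac{\theta\kappa}{16}(E_1+E_2).
\end{equation}

\emph{Case $\underline c=0$.} Here $V_\theta(\rho,c)=e^{\theta|c|}$ and $T_2\le(1-\delta/4)(E_3+E_4)$. Using $\theta\le\delta$ and~\eqref{eq:round}, we get
\[
T_1+T_2\le1-\frac\theta4(1-E_1)+\frac{\theta\kappa}{16}\le1-\frac{\theta\kappa}{16}.
\]

\emph{Case $\underline c\ge1$.} Now $S=\emptyset$, so the input lies in $\cN$. By Lemma~\ref{lem:inv}, $g:=E_3+E_4-X$ is a positive linear functional of $\rho$. Both $g$ and $E_1$ vanish at $\tg$. Being positive, they depend only on $\rho_\perp:=\tg^\perp\rho\tg^\perp$. Applying~\eqref{eq:round} to $\rho_\perp$, whose trace is $1-X$, we obtain
\begin{equation}\label{eq:split}
E_1+E_2+g=1-X,\qquad E_2+g\ge\kappa(1-X).
\end{equation}
To bound $E_4$, we use the inequality $\rho\le(1+1/s)X\tg+(1+s)\rho_\perp$, valid for all $s>0$, with $s=\delta/8$. Since $E_4(\tg)=\epsilon_J$ and $E_4(\rho_\perp)\le g(\rho_\perp)=g$, the choice~\eqref{eq:par} gives
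\[
E_4\le\frac\delta8X+\Big(1+\frac\delta8\Big)g .
\]
With $\mu:=2^{-\underline c}\le1/2$, it follows that
\[
T_2\le\Big(1-\frac\delta4\Big)\mu(E_3+2E_4)=\Big(1-\frac\delta4\Big)\mu(X+g+E_4)\le\Big(1-\frac\delta8\Big)(\mu X+g).
\]
Adding~\eqref{eq:T1} and using~\eqref{eq:split} and $\theta\le\delta$, we conclude that
\begin{align*}
T_1+T_2&\le(1-X)-\frac\theta8(E_2+g)+\frac{\theta\kappa}{16}(1-X)+\Big(1-\frac\delta8\Big)\mu X\\
&\le\Big(1-\frac{\theta\kappa}{16}\Big)(1-X+\mu X).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{thm:suf}
Assume (A1) and (A2), and suppose that there is no fixed subspace. Choose the parameters as in Lemma~\ref{lem:round} and~\eqref{eq:par}. Then, for almost every value of the seed, the resulting deterministic strategy stabilizes $\tg$ exponentially. The number of rounds with an active station has finite expectation.
\end{theorem}
\begin{proof}
Let $F_r$ be the value of $V_\delta$ at time $rJ$, so that $F_0=1$. Define $\lambda>0$ by $e^{-4\lambda J}=1-\delta\kappa/16$. The part of the seed used in a round is independent of the seeds and records of the earlier rounds. Lemma~\ref{lem:lyap} therefore gives $\E[F_r]\le e^{-4\lambda rJ}$.

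Take $\rho_0=\id/N$. The sum $\sum_re^{2\lambda rJ}\E[F_r|\chi]$ has finite expectation, so it is finite for almost every seed. Freeze such a seed. Every state satisfies $\rho_0\le N(\id/N)$, so by~\eqref{eq:pos} there is $C$ such that
\[
\E[F_r]\le Ce^{-2\lambda rJ}\qquad\text{for all }r\ge0\text{ and all }\rho_0\in\mathcal S .
\]
If some station is active on $[rJ,(r+1)J]$, then $F_r\ge1$. This proves the last assertion. Otherwise, by Lemma~\ref{lem:inv}, $1-X_t$ is a supermartingale on this interval, and it starts below $F_r$. Hence, for $t$ in this interval and $y\in(0,1]$,
\[
\E[1-X_t]\le\E[F_r],\qquad\PP\Big(\sup_{rJ\le s\le(r+1)J}(1-X_s)\ge y\Big)\le\frac{\E[F_r]}y .
\]
The first inequality gives the mean-square bound. In the second we take $y=e^{-2\lambda'rJ}$ with $0<\lambda'<\lambda$. The Borel--Cantelli lemma then gives the almost sure bound.
\end{proof}

Theorems~\ref{thm:nec} and~\ref{thm:suf} together give our main result.

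\begin{theorem}[Criterion for decentralized stabilization]\label{thm:main}
Assume (A1) and (A2). The following statements are equivalent.
\begin{enumerate}
\item[(i)] The system has no fixed subspace.
\item[(ii)] Some deterministic decentralized strategy stabilizes $\tg$ exponentially.
\item[(iii)] Some decentralized strategy converges with some order $\alpha>1$ from some $\rho_0>0$.
\end{enumerate}
In particular, these properties depend neither on $\bar u$ nor on the values of the efficiencies allowed by (A2).
\end{theorem}

\begin{remark}\label{rem:local}
Suppose that the seed is random and that all counters start at $K$. By Lemma~\ref{lem:lyap}, $V_\theta$ is a supermartingale along the rounds. Letting $\theta\to0$, we see that the probability that a station ever becomes active is at most $1-X_0+2^{-K}$. Hence
\[
\PP\big(\textstyle\sup_{t}(1-X_t)\ge y\big)\le(1+1/y)(1-X_0)+2^{-K}.
\]
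This is the form taken by local stability in probability for this dynamic controller.
\end{remark}

\begin{remark}
Assumption (A2) cannot simply be dropped. Take $N=2$, $\xi=(1,0)^\top$, $H_0=0$, and one station that reads $L_1=i\,\mathrm{diag}(0,1)$ and drives $H_1=\sigma_x$. There is no fixed subspace, yet $\id/2$ is an equilibrium for every input.
\end{remark}

\subsection{Testing the criterion, communication and noise}
Definition~\ref{def:fixed} involves $2^n$ sets of stations. For Hermitian couplings, at most $N$ of them need to be tested.

\begin{proposition}\label{prop:test}
If every $L_k$ is Hermitian, the existence of a fixed subspace can be decided with a number of exact arithmetic operations polynomial in $N$, $m$, $p$ and $n$.
\end{proposition}
\begin{proof}
Condition (F2) now means invariance under the unital $*$-algebra $\cA_S$ generated by the $L_k$ and by $H(u)$, $u\in\cN_S$. This algebra increases with $S$. The smallest $\cA_S$-invariant subspace containing a given subspace is found by applying the generators at most $N$ times. Taking orthogonal complements gives the largest $\cA_S$-invariant subspace inside a given one. So each single set $S$ can be tested in polynomial time.

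Let $Z_{S,a}$ be the projector onto the smallest $\cA_S$-invariant subspace containing the ranges of the $L_k$, $k\in O_a$. This subspace is also invariant under the commutant of $\cA_S$, so $Z_{S,a}$ belongs to the center of $\cA_S$. Its kernel is the largest $\cA_S$-invariant subspace annihilated by these $L_k$.

We maintain a list of pairs $(S,E)$, where $E$ is a nonzero projector in $\cA_S$, starting with $(\emptyset,\id)$. While there are a pair $(S,E)$ and a station $a\notin S$ with $EZ_{S,a}\ne0$, we replace this pair by
\[
(S\cup\{a\},\,EZ_{S,a})\qquad\text{and}\qquad(S,\,EZ_{S,a}^\perp),
\]
omitting the second pair if its projector is zero. The projectors in the list always sum to $\id$. The integer $\sum|S|\,\mathrm{rank}(E)$ increases at each step and is at most $nN$. So the procedure stops after at most $nN$ steps, with at most $N$ pairs.

We claim that if $\cV$ is fixed for some $S_*$, then a set in the final list has a fixed subspace. Let $P$ be the projector onto $\cV$. The list always contains a pair with $S\subseteq S_*$ and $EP\ne0$. Indeed, when such a pair is replaced, either $EZ_{S,a}^\perp P\ne0$ or $EZ_{S,a}P\ne0$. In the latter case $\cV\not\subseteq\ker Z_{S,a}$, so $a\in S_*$ by (F3).

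For such a pair in the final list, the span of $\cA_SE\cV$ is a nonzero $\cA_S$-invariant subspace of $\cV$. For each $a\notin S$, it is annihilated by the central projector $Z_{S,a}$, because $Z_{S,a}E=0$. It is therefore fixed for $S$.
\end{proof}

Suppose now that the stations are the vertices of a directed graph and may send instantaneous messages along its edges. Formally, station $b$ may use the records of every station from which $b$ is reachable. Call a set $S$ \emph{closed} if no edge leaves it.

\begin{proposition}\label{prop:graph}
Under (A1) and (A2), exponential stabilization with this graph is possible if and only if no closed set $S$ has a fixed subspace. In that case, a finite expected number of one-bit messages is enough.
\end{proposition}
\begin{proof}
If $S$ is closed, the stations outside $S$ still depend only on the channels in $O(S^c)$. Necessity thus follows from Theorem~\ref{thm:nec}.

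Conversely, at the start of each round, let every station with a zero counter send a wake-up bit, which is forwarded once along each edge. Declare active all the stations that send or receive it. The set of active stations is closed, and it is empty exactly when $\underline c\ge1$. The proofs of Lemmas~\ref{lem:slot}--\ref{lem:lyap} and Theorem~\ref{thm:suf} then use only closed sets and are otherwise unchanged. Messages are sent only in rounds with an active station.
\end{proof}

For the complete graph, only $S=\emptyset$ and $S=\{1,\dots,n\}$ are closed. These two sets therefore give the criterion for a central controller, and the intermediate sets describe exactly what decentralization costs.

Finally, bounded counters make the law robust to decoherence that need not preserve the target.

\begin{proposition}\label{prop:noise}
Under the assumptions of Theorem~\ref{thm:suf}, add to $\cL_u$ an unmonitored term $\gamma\mathcal D$, where $\mathcal D$ is a Lindblad generator and $0<\gamma\le1/2$. Use the law of Section~\ref{sec:law} with a random seed and with counters truncated at $K:=\lceil\log_2(1/\gamma)\rceil$. Then, with $C$ independent of $\gamma$ and $\rho_0$,
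\[
\limsup_{t\to\infty}\E[1-X_t]\le C\gamma\log(1/\gamma).
\]
\end{proposition}
\begin{proof}
Take $\theta=\delta/K$, so that $e^{\theta|c|}\le e^{n\delta}\le2$. Truncation increases $V_\theta$ by at most $2\cdot2^{-K}$. Within a round, the perturbed flow satisfies
\[
\Gamma^\gamma_{0,t}-\Gamma_{0,t}=\gamma\int_0^t\Gamma_{s,t}\,\mathcal D\,\Gamma^\gamma_{0,s}\,ds .
\]
Both flows are positive and preserve the trace in $\QQ$-mean, so $\EQ\|\Gamma^\gamma_{0,t}(\rho)-\Gamma_{0,t}(\rho)\|_1\le C\gamma$ for $t\le J$. By~\eqref{eq:pos} and Lemma~\ref{lem:lyap}, the values $F_r$ of $V_\theta$ at the times $rJ$ satisfy
\[
\E[F_{r+1}]\le(1-\theta\kappa/16)\E[F_r]+C\gamma .
\]
Hence $\limsup_r\E[F_r]\le CK\gamma$. As in the proof of Theorem~\ref{thm:suf}, we have $\E[1-X_t]\le\E[F_r]+C\gamma$ on $[rJ,(r+1)J]$.
\end{proof}

\section{Two-qubit and multi-qubit systems}\label{sec:app}
In this section all efficiencies and measurement strengths $M_a$ are positive.

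\subsection{Stabilizer states}
Let $g_1,\dots,g_n$ be independent commuting Hermitian Pauli operators on $n$ qubits, and let $\xi$ satisfy $g_a\xi=\xi$ for all $a$. Bell, GHZ and graph states are of this form. Suppose that $H_0$ commutes with all the $g_a$. Station $a$ reads $L_a=\sqrt{M_a}(g_a-\id)$ and drives one Pauli operator $H_a$. Let $s_a\in\mathbb F_2^n$ have its $k$-th entry equal to one exactly when $H_a$ anticommutes with $g_k$.

\begin{proposition}\label{prop:stab}
If $s_1,\dots,s_n$ are linearly dependent, not even a central controller stabilizes $\tg$ exponentially. If they are independent, the decentralized law of Theorem~\ref{thm:suf} does, and
\[
\limsup_{t\to\infty}\frac1t\log d_B(\rho_t,\tg)\le-4\min_a\eta_aM_a\qquad a.s.
\]
\end{proposition}
\begin{proof}
Label the joint eigenvectors $\xi_x$, $x\in\mathbb F_2^n$, by $g_k\xi_x=(-1)^{x_k}\xi_x$. A subspace invariant under all the $L_k$ is spanned by the $\xi_x$ with $x$ in some set $\Sigma$, and $H_a$ sends $\xi_x$ to a multiple of $\xi_{x+s_a}$. If the $s_a$ are dependent, take for $\Sigma$ a coset of their span that does not contain $0$. This gives a fixed subspace for a single station owning all channels and inputs.

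Suppose that they are independent and that $\Sigma$ defines a fixed subspace for $S$. By (F2), $\Sigma$ is invariant under translation by $s_a$ for $a\in S$, so $|\Sigma|\ge2^{|S|}$. By (F3), every element of $\Sigma$ vanishes outside $S$. So $\Sigma$ consists of all the $2^{|S|}$ such vectors. It then contains $0$, contradicting (F1).

In the independent case, the vectors $\xi,H_1\xi,\dots,H_n\xi$ are orthogonal, so $\cN=\{0\}$. By Theorem~\ref{thm:suf}, the input a.s. vanishes after a finite time. From then on, \eqref{eq:lin} shows that $\xi_x^*\tilde\rho_t\xi_x$ is a constant multiple of
\[
\exp\Big(-\sum_{k:\,x_k=1}\big(4\sqrt{\eta_kM_k}\,Y_k(t)+8\eta_kM_kt\big)\Big).
\]
Since $\rho_t\to\tg$, the constant is positive for $x=0$, and $Y_k(t)/t\to0$. The bound follows.
\end{proof}

The condition is unchanged if the operators $H_a$ are permuted among the stations. Thus a station's actuator need not be related to the generator that it reads.

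\subsection{Two qubits with two channels}
As in~\cite{lam}, let $\Psi_\pm=(|00\rangle\pm|11\rangle)/\sqrt2$, $\Phi_\pm=(|01\rangle\pm|10\rangle)/\sqrt2$ and $H_0=\omega\,\sigma_z\otimes\sigma_z$. We take $\xi=\Psi_+$. Station~1 reads $L_1=\sqrt{M_1}(\sigma_z\otimes\sigma_z-\id)$ and station~2 reads $L_2=\sqrt{M_2}(\sigma_x\otimes\sigma_x-\id)$.

For $H_1=\sigma_z\otimes\id$ and $H_2=\id\otimes\sigma_x$, neither station can change the parity that it reads. Proposition~\ref{prop:stab} nevertheless gives exponential stabilization. A station that sees an error creates another one, which wakes up the station able to correct the first. The next example shows that such signaling can fail.

\begin{proposition}
Let $H_1=\sigma_z\otimes\id\pm\id\otimes\sigma_z$ and $H_2=\id\otimes\sigma_x$. A central controller can stabilize $\Psi_+$ exponentially for both signs. The two stations can do so without communication for the minus sign, but not for the plus sign.
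\end{proposition}
\begin{proof}
Subspaces invariant under $L_1$ and $L_2$ are spanned by Bell vectors. The operator $H_2$ exchanges $\Psi_\pm$ and $\Phi_\pm$. With the plus sign, $H_1\Psi_\pm=2\Psi_\mp$ and $H_1\Phi_\pm=0$. With the minus sign, $H_1\Psi_\pm=0$ and $H_1\Phi_\pm=2\Phi_\mp$. In both cases the controls connect the four Bell vectors, so nothing is fixed for $S=\{1,2\}$. Nothing is fixed for $S=\emptyset$, since $\ker L_1\cap\ker L_2=\mathbb C\xi$. This settles the central case.

By (F1) and (F3), the only candidate for $S=\{2\}$ is $\mathbb C\Psi_-$, which is not invariant under $H_2$. The only candidate for $S=\{1\}$ is $\mathbb C\Phi_+$. With the minus sign it is not invariant under $H_1$. With the plus sign we have $\cN=\{0\}$, and it is fixed.
\end{proof}

\subsection{Two qubits with one channel}
We now keep only $L_1$ and use the control Hamiltonians
\[
H_1=(\sigma_z-3\,\id)\otimes\sigma_y,\qquad H_2=-\sigma_y\otimes(\sigma_z+3\,\id).
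\]
For this system, asymptotic stabilization of $\Psi_+$ is obtained in~\cite{lam}, with both inputs computed from the conditional state.

\begin{proposition}
For this system, $\Psi_+$ can be stabilized exponentially with $u_2$ a prescribed function of time.
\end{proposition}
\begin{proof}
Let station~1 read $L_1$ and drive $H_1$, and let station~2 read nothing and drive $H_2$. We have
\[
(H_1+H_2)|00\rangle=-(H_1+H_2)|11\rangle=-2i|01\rangle-4i|10\rangle .
\]
So $(1,1)\in\cN$, and $\mathbb C\Psi_-$ is not invariant under $H_1+H_2$. This line is the only candidate when $1\notin S$. When $1\in S$, we have $\cN_S=\mathbb R^2$. Since $H_1^2=(10\,\id-6\sigma_z)\otimes\id$ and $H_2^2=\id\otimes(10\,\id+6\sigma_z)$, the unital algebra generated by $H_1$ and $H_2$ contains $\sigma_z$, and then $\sigma_y$, on each qubit. It is the full matrix algebra, which leaves no nonzero subspace of $\xi^\perp$ invariant. We conclude by Theorem~\ref{thm:main}.
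\end{proof}

\subsection{Frustration-free ground states}
Unique ground states of frustration-free Hamiltonians can be prepared by engineered local dissipation~\cite{vwc,tvql}. The criterion shows that inefficient diffusive measurements and bounded single-qubit fields are enough, with no communication.

\begin{proposition}
Suppose that station $a$ reads a Hermitian operator $L_a$ acting on a set $Q_a$ of qubits, and drives $\sigma_x$ and $\sigma_z$ on each qubit of $Q_a$. The sets $Q_a$ may overlap. If $\bigcap_a\ker L_a=\mathbb C\xi$ and $H_0\xi\in\mathbb C\xi$, then some decentralized strategy stabilizes $\tg$ exponentially.
\end{proposition}
\begin{proof}
Let $\cV$ be fixed for $S$, and let $\mathcal H_Q$ be the space of the qubits in $Q:=\bigcup_{a\in S}Q_a$. By (F2), $\cV$ is invariant under all operators on $\mathcal H_Q$, so $\cV=\mathcal H_Q\otimes\cV'$. Take a vector $\phi\in\mathcal H_Q$ occurring in the Schmidt decomposition of $\xi$, and a nonzero $\phi'\in\cV'$. For $a\in S$, the relation $L_a\xi=0$ gives $L_a(\phi\otimes\phi')=0$. For $a\notin S$, the same holds by (F3). So $\phi\otimes\phi'\in\cV$ is a nonzero multiple of $\xi$, contradicting (F1).
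\end{proof}

\section{Conclusion and future works}
For finite-dimensional systems with Hermitian or heterodyne readout, bounded inputs and a common clock, we have characterized when non-communicating stations can stabilize a pure equilibrium exponentially. Fixed subspaces are the only obstruction. In their absence, a variance test and one counter per station are enough.

Several questions remain. Theorem~\ref{thm:nec} does not exclude convergence with order $\alpha\le1$ in the presence of a fixed subspace. The mean-square rate in Theorem~\ref{thm:suf} is not optimized and may be very small for many qubits, so the cost of decentralization in preparation time is still to be determined. It would also be interesting to treat homodyne detection of non-Hermitian operators, target subspaces, and stations without a common clock.

\end{document}
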